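# Client-Depot Assignment Constraints for Multi-depot Routing: An Almost Quadratic Formulation and a Worst-Case Cubic Lower Bound for Their Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-depot routing problems, path elimination constraints force each vehicle to end its route at the depot where it started. For a client set $C$ and a depot set $D$, the client-depot assignment formulations of Bektaş, Gouveia and Santos use $\Theta(|D||C|^2)$ such constraints. This paper studies whether the factor $|D|$ can be removed without weakening the linear programming relaxation. We construct a formulation that implies all the lifted client-depot assignment constraints and has $(|C|+|D|)^2|D|^{o(1)}$ variables, constraints and nonzero coefficients. For $3\le |D|\le |C|/2$, this size is optimal up to the factor $|D|^{o(1)}$. In the same range, every formulation that implies the generalized constraints for pairs of depots needs $\Omega(|D||C|^2)$ inequalities, which is tight. The construction gives an asymptotic saving and is not intended for computation.

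**Keywords:** vehicle routing; multi-depot; path elimination; extended formulations; lower bounds.

## 1 Introduction

A multi-depot routing problem (MDRP) asks for minimum cost routes that visit a set $C$ of clients, each route starting and ending at the same member of a set $D$ of depots. Every depot must be used in the Fixed-MDRP (F-MDRP), whereas depots may stay idle in the Location-MDRP (L-MDRP). Formulations of both variants need path elimination constraints, which forbid paths between different depots.

Exponentially large families of such constraints are given by Laporte et al. (1983) and Bektaş et al. (2017), among others. The compact families, compared by Bektaş et al. (2020), fall into two groups. The first represents a depot by a number, or current, carried by the nodes or the arcs of its route (Burger et al. 2018, Bektaş et al. 2020; see also Aguayo et al. 2022). These formulations have size $O(n^2)$, where $n=|C|+|D|$. The second group assigns clients or arcs to depots and has size $\Theta(|D||C|^2)$. To our knowledge, no smaller formulation with the strength of the second group is known.

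The motivation for this paper is to find out whether the factor $|D|$ is necessary for that strength. Related questions have had answers of both kinds. Hashing and sorting networks yield unexpectedly small formulations of some polytopes (Kaibel et al. 2012, Goemans 2015), while the cubic formulations of the spanning tree polytope are nearly optimal (Pelleriti & Pokutta 2026). Both outcomes occur among the client-depot assignment formulations. Our contributions are as follows:

(i) We give a formulation of size $n^2|D|^{o(1)}$ that implies the lifted client-depot assignment constraints. For $3\le|D|\le|C|/2$, we show that $\Omega(n^2)$ inequalities are necessary.

(ii) In the same range, we prove that implying the generalized constraints, which involve subsets of depots, takes $\Theta(|D||C|^2)$ inequalities. The lower bound already holds for subsets of two depots.

(iii) For $7\le |D|\le|C|/2$, we prove that $\Omega(|D|^3)$ inequalities are needed even to match the linear programming bound of the generalized constraints for all nonnegative costs.

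Section 2 recalls the existing formulations. Section 3 presents the new one, and Section 4 proves the lower bounds. Section 5 discusses a more general case, and Section 6 concludes.

## 2 Client-depot assignment formulations

The problem is defined on the directed graph with node set $V=D\cup C$ and an arc for each ordered pair of distinct nodes that are not both depots. A feasible solution of the L-MDRP is a set of node-disjoint circuits that cover $C$ and contain exactly one depot each. In the F-MDRP they must also cover $D$.

The variable $x_{ij}$ indicates that arc $(i,j)$ is used, $y_d$ that depot $d$ is used, and $v_d^i$ that client $i$ lies on the circuit of depot $d$. Writing $x(S,S')$ for the sum of $x$ over the arcs from $S$ to $S'$, the degree constraints are

$$x(d,C)=x(C,d)=y_d\qquad\forall d\in D\tag{1}$$

$$x(i,V)=x(V,i)=1\qquad\forall i\in C.\tag{2}$$

Bektaş et al. (2020) eliminate paths with the following system, called CDA:

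$$x_{di}\le v_d^i,\quad x_{id}\le v_d^i\qquad\forall d\in D,\ \forall i\in C\tag{3}$$

$$\sum_{d\in D}v_d^i=1\qquad\forall i\in C\tag{4}$$

$$v_d^i+x_{ij}\le v_d^j+1\qquad\forall d\in D,\ \forall i,j\in C,\ i\ne j.\tag{5}$$

Their system CDA-DDL, based on a lifting of Gouveia & Pires (1999), replaces (5) with

$$v_d^i+x_{ij}+x_{ji}\le v_d^j+1\qquad\forall d\in D,\ \forall i,j\in C,\ i\ne j.\tag{6}$$

Their system GCDA, related to inequalities of Erdoğan et al. (2016), replaces (5) with

$$\sum_{d\in D'}v_d^i+x_{ij}\le\sum_{d\in D'}v_d^j+1\qquad\forall D'\subset D,\ \forall i,j\in C,\ i\ne j.\tag{7}$$

Constraints (7) can be imposed with $O(|D||C|^2)$ inequalities. It suffices to introduce variables $\theta^d_{ij}\ge\max\{0,v_d^i-v_d^j\}$ and to require $x_{ij}+\sum_d\theta_{ij}^d\le1$.

We consider arbitrary systems of linear equations and inequalities in $x$, possibly $y$ and $v$, and any additional continuous variables. A system may depend on $C$ and $D$, but not on the costs. It is *valid* if every feasible solution extends to a solution of the system. It *implies* an inequality if all its real solutions satisfy that inequality. A system that is valid for the L-MDRP is also valid for the F-MDRP. We therefore prove the upper bound for the former and the lower bounds for the latter, so that all results hold for both variants.

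Throughout, $[r]=\{0,\dots,r-1\}$, logarithms have base 2, and $\mathbf 1[\cdot]$ is the indicator of a condition. For a vector, matrix or function, $\|\cdot\|$ denotes the largest absolute value of an entry.

## 3 An almost quadratic formulation

Fix a feasible solution and a client $i$, and arrange the slacks of (6) in a matrix with rows $d$ and columns $j$. Zeros can occur only in the row of the depot of $i$ and in the columns of the at most two neighbours of $i$. All other entries are at least 1. Client $i$ therefore needs only a lower estimate of the matrix $(v_d^j)$ that is exact on these lines and nearly exact elsewhere. We produce such estimates, each described by few variables, along a tree whose leaves are the clients.

### 3.1 Compression of a matrix

Let $k\ge2$ be an integer and let $\Delta=4\lceil\log k\rceil$. We start with a standard construction of an expander.

**Proposition 1.** *Let $s\ge1$ be an integer and $N=512s\Delta$. There are maps $h_1,\dots,h_\Delta:[k]\to[N]$ such that $\Gamma(S)=\bigcup_\lambda h_\lambda(S)$ satisfies*

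$$|\Gamma(S)|\ge\tfrac34\Delta|S|\qquad\forall S\subseteq[k],\ |S|\le2s.\tag{8}$$

*Proof.* Choose all values independently and uniformly. For a set $S$ of size $\sigma\le2s$, reveal its $\sigma\Delta$ values in sequence. Each repeats an earlier value with conditional probability at most $\sigma\Delta/N\le2^{-8}$. If $S$ violates (8), then some $\sigma\Delta/4$ of the values are repeats. This has probability at most $2^{\sigma\Delta}2^{-2\sigma\Delta}\le k^{-4\sigma}$. There are at most $k^\sigma$ sets of size $\sigma$, and $\sum_{\sigma\ge1}k^{-3\sigma}<1$. □

For $X\subseteq[k]$, let $H_X$ be the $X\times[N]$ matrix with entries $H_X(a,c)=|\{\lambda:h_\lambda(a)=c\}|/\Delta$. Its rows are nonnegative, sum to 1 and have at most $\Delta$ nonzero entries.

The next result is the compression step. The closure and interpolation arguments in its proof are familiar from the use of expanders in data structures and sparse recovery (see Buhrman et al. 2002, Berinde et al. 2008).

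**Proposition 2.** *Take maps as in Proposition 1. Let $M$ be a real $X\times Y$ matrix, where $X,Y\subseteq[k]$, and let $T\subseteq X$ and $U\subseteq Y$ have at most $s$ elements each. There are an $[N]\times Y$ matrix $M'$ and an $X\times[N]$ matrix $M''$ such that $\|M'\|+\|M''\|\le44\|M\|$ and*

$$H_XM'+M''H_Y^\top\le M\tag{9}$$

*holds entrywise, with equality in the rows of $T$ and in the columns of $U$.*

*Proof.* Start with $\bar T=T$. While some $a\in X\setminus\bar T$ has $h_\lambda(a)\in\Gamma(\bar T)$ for more than $\Delta/2$ indices $\lambda$, add $a$ to $\bar T$. Each addition enlarges $\Gamma(\bar T)$ by fewer than $\Delta/2$ elements. If $T$ is empty, nothing is added. Otherwise, $|T|$ additions would give a set $S$ with $|S|=2|T|$ and $|\Gamma(S)|<\frac32\Delta|T|$, contradicting (8). Thus the process stops with $|\bar T|\le2s$.

Let $\alpha$ be the indicator vector of $[N]\setminus\Gamma(\bar T)$. Then $\mu=H_X\alpha$ vanishes on $\bar T$ and lies between $1/2$ and $1$ on $X\setminus\bar T$.

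By (8) and Hall's theorem, there are disjoint sets $O_a\subseteq\Gamma(\{a\})$ of size $3\Delta/4$, one for each $a\in\bar T$. Let $O$ be the $[N]\times\bar T$ matrix whose columns are their indicator vectors. The square matrix $W=H_{\bar T}O$ is nonnegative, has row sums at most 1 and has diagonal entries at least $3/4$. By considering a largest entry of a vector $g$ in absolute value, we obtain $\|Wg\|\ge\frac12\|g\|$. In particular, $W$ is invertible.

Define a linear map $\Pi$ on $\mathbb R^X$ by $\Pi f=OW^{-1}(f|_{\bar T})$, with $\Pi=0$ if $\bar T$ is empty. Then $\|\Pi f\|\le2\|f\|$, and $H_X\Pi f$ agrees with $f$ on $\bar T$. Hence $E=\mathrm{Id}-H_X\Pi$ satisfies $\|Ef\|\le3\|f\|$, and its rows in $\bar T$ are zero.

Construct $\bar U$, $\mu'$, $\Pi'$ and $E'$ in the same way from $Y$ and $U$, and set

$$M'=\Pi M-36\|M\|\,\alpha\mu'^\top,\qquad M''=EM\Pi'^\top.$$

Then $\|M'\|\le38\|M\|$ and $\|M''\|\le6\|M\|$. Moreover,

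$$M-H_XM'-M''H_Y^\top=EME'^\top+36\|M\|\,\mu\mu'^\top.$$

Both terms on the right vanish in the rows of $\bar T$ and in the columns of $\bar U$. Elsewhere, the first is at least $-9\|M\|$ and the second is at least $9\|M\|$. □

### 3.2 The formulation

Choose positive integers $m\ge2$ and $L$ such that

$$k=m^L\ge|D|,\qquad m\ge1024\Delta,\qquad\text{where }\Delta=4\lceil\log k\rceil.\tag{10}$$

Partition $C$ into $\lceil|C|/k\rceil$ blocks of at most $k$ clients. For each ordered pair $(I,J)$ of blocks, possibly equal, we write a subsystem with its own additional variables. It will imply (6) for $i\in I$ and $j\in J$. Within the subsystem, we identify each of $D$ and $J$ with a subset of $[k]$, and we write $w_{ij}=x_{ij}+x_{ji}$, with $w_{ii}=0$.

#### 3.2.1 Hashed currents

Let $\delta=44^{-L}$, and let $p$ be a prime with $\Delta/\delta\le p\le2\Delta/\delta$. Denote the binary digits of $a\in[k]$ by $\beta_r(a)$, $r\in[\Delta]$. For $\lambda,\nu\in[p]$, define

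$$g_\lambda(a)=\sum_{r\in[\Delta]}\beta_r(a)\lambda^r\bmod p,\qquad g_{\lambda\nu}(a)=(g_\lambda(a),g_\nu(a)).$$

This is a Reed–Solomon code, used as in Kautz & Singleton (1964). For $a\ne a'$, the equality $g_\lambda(a)=g_\lambda(a')$ holds for fewer than $\Delta\le\delta p$ values of $\lambda$. We introduce variables

$$u^j_{\lambda\nu}(c)=\sum_{d\in D:\ g_{\lambda\nu}(d)=c}v_d^j\qquad\forall j\in J,\ \forall\lambda,\nu\in[p],\ \forall c\in[p]^2.\tag{11}$$

Each is a node current in which every depot has value 0 or 1. We abbreviate $\tilde v(d,j)=p^{-2}\sum_{\lambda,\nu}u^j_{\lambda\nu}(g_{\lambda\nu}(d))$. This estimates $v_d^j$ in the manner of a hashing sketch (see Cormode & Muthukrishnan 2005). Its error is recorded by variables

$$e(d,j)=v_d^j-\tilde v(d,j)\qquad\forall d\in D,\ \forall j\in J.\tag{12}$$

#### 3.2.2 Tree constraints

For $\ell=1,\dots,L$, apply Proposition 1 with $s_\ell=2m^{L-\ell}\Delta^{\ell-1}$. This gives maps $h^\ell_\lambda:[k]\to[N_\ell]$ and matrices $H_X^\ell$, where (10) ensures that

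$$N_\ell=1024k(\Delta/m)^\ell\le k.$$

Place the clients of $I$ at distinct leaves of a complete $m$-ary tree of depth $L$. Each vertex of the tree holds matrices of variables, which we call *tables*. The root holds the single table $e$. For every $X\times Y$ table $M$ of its parent, a vertex at depth $\ell$ holds two new tables of free variables. These are $M'$, indexed by $[N_\ell]\times Y$, and $M''$, indexed by $X\times[N_\ell]$. They must satisfy

$$H_X^\ell M'+M''(H_Y^\ell)^\top\le M.\tag{13}$$

We associate a pair $(P_M,Q_M)$ of constant matrices with each table. Both are identities for $e$. The pair of $M'$ is $(P_MH_X^\ell,Q_M)$, and the pair of $M''$ is $(P_M,Q_MH_Y^\ell)$. At depth $\ell$, the rows of these matrices are nonnegative, sum to 1 and have at most $\Delta^\ell$ nonzero entries.

For a vertex $\tau$, let $f_\tau$ be the $D\times J$ matrix $\sum_MP_MMQ_M^\top$, summed over the tables of $\tau$. At the root this is $e$. If $\pi$ is the parent of $\tau$, then

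$$f_\pi-f_\tau=\sum_{M\text{ at }\pi}P_M\big(M-H_X^\ell M'-M''(H_Y^\ell)^\top\big)Q_M^\top.\tag{14}$$

We write $f_i$ for the matrix at the leaf of client $i$.

#### 3.2.3 Client constraints

A *chain map* is a composition $h^{\ell_r}_{\lambda_r}\circ\dots\circ h^{\ell_1}_{\lambda_1}$ with $\ell_1<\dots<\ell_r=L$. There are at most $(2\Delta)^L$ chain maps, and each takes at most $N_L=1024\Delta^L$ values. Let $\mathcal H$ consist of the maps $g_{\lambda\nu}$ and the maps $a\mapsto(h(a),\beta_r(a))$, where $h$ is a chain map and $r\in[\Delta]$.

Let $\mathcal K$ be the cone of functions on $D\times J$ of the form

$$(d,j)\mapsto\sum_{h\in\mathcal H}\big(a_h(h(d),j)+b_h(d,h(j))\big),\qquad a_h\ge0,\ b_h\ge0.\tag{15}$$

With $F_i(d,j)=1-v_d^i-w_{ij}+\tilde v(d,j)+f_i(d,j)$, we require

$$F_i\in\mathcal K\qquad\forall i\in I.\tag{16}$$

For each $i$, this is a set of linear equations, one for each $(d,j)$, in which the entries of $a_h$ and $b_h$ are new nonnegative variables.

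We denote by CDA-TREE the system formed by (3)–(4) and, for every pair of blocks, (11)–(13) and (16).

### 3.3 Strength and validity

**Proposition 3.** *CDA-TREE implies CDA-DDL.*

*Proof.* By (13) and (14), $f_i\le e$. By (16), $F_i\ge0$. Using (12), we obtain $0\le F_i(d,j)\le1-v_d^i-w_{ij}+v_d^j$, which is (6). □

The main work is to show that no feasible solution is lost.

**Proposition 4.** *CDA-TREE is valid for the L-MDRP.*

*Proof.* Fix a feasible solution, which satisfies (3)–(4), and a pair $(I,J)$ of blocks. Let $\gamma(j)$ be the depot of client $j$, and let $J_i=\{j\in J:w_{ij}=1\}$. Since there are no subtours, $w_{ij}\in\{0,1\}$. Also $|J_i|\le2$, and $\gamma(j)=\gamma(i)$ for $j\in J_i$.

Equations (11)–(12) give $\tilde v(d,j)=\kappa(d,\gamma(j))$, where

$$\kappa(d,d')=p^{-2}\sum_{\lambda,\nu}\mathbf 1[g_{\lambda\nu}(d)=g_{\lambda\nu}(d')].$$

We have $\kappa(d,d)=1$, and $0\le\kappa(d,d')\le\delta^2$ for $d\ne d'$. Hence $\|e\|\le\delta^2$.

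*Step 1: values of the tables.* We proceed downwards from the root. Consider a vertex $\tau$ at depth $\ell$ and a table $M$ of its parent. Let $i$ range over the at most $m^{L-\ell}$ clients in the subtree of $\tau$. Let $T$ be the union of the supports of the rows $\gamma(i)$ of $P_M$, and let $U$ be the union of the supports of the rows $j\in J_i$ of $Q_M$. Both sets have at most $s_\ell$ elements, so Proposition 2 supplies $M'$ and $M''$ satisfying (13).

By (14) and the choice of $T$ and $U$, each $f_i$ agrees with $e$ in row $\gamma(i)$ and in the columns of $J_i$. The norms of the tables at any leaf add up to at most $44^L\delta^2$.

Call a function on $D\times J$ *simple* if, for some chain map $h$, it depends only on $(h(d),j)$ or only on $(d,h(j))$. If a leaf table $M$ was created as the first table in (13), then $P_M$ is an average of the 0–1 matrices of chain maps. Thus $P_MMQ_M^\top$ is an average of the simple functions $(MQ_M^\top)(h(d),j)$, each of norm at most $\|M\|$. The symmetric statement holds for the second table. Consequently, $f_i$ is a sum of simple functions whose norms add up to at most $44^L\delta^2$.

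*Step 2: a decomposition of $F_i$.* It remains to verify (16). Fix $i\in I$ and put $d_0=\gamma(i)$. Define

$$e_0(d)=\mathbf 1[d=d_0]-\kappa(d,d_0),\qquad G(d,j)=f_i(d,j)-e_0(d)-e(d_0,j).$$

We have $e_0(d_0)=0$, and $e(\cdot,j)=e_0$ for $j\in J_i$. By Step 1, $G$ therefore vanishes in row $d_0$ and in the columns of $J_i$. It is a sum of simple functions whose norms add up to at most $(44^L+2)\delta^2\le1/32$.

Let $\chi(j)=\mathbf 1[j\notin J_i]$ and $F=F_i-G$. Substitution gives

$$F(d,j)=\begin{cases}\chi(j)&\text{if }\gamma(j)=d_0,\\ 1+\kappa(d,\gamma(j))-\kappa(d,d_0)-\kappa(d_0,\gamma(j))&\text{otherwise.}\end{cases}$$

Call a function of one index *basic* if it is a sum of nonnegative functions, each of which depends only on the value of one map in $\mathcal H$. A function on $D\times J$ belongs to $\mathcal K$ if all its columns are basic, or if all its rows are basic. In particular, the product of a nonnegative function of $d$ and a nonnegative function of $j$ belongs to $\mathcal K$ whenever either factor is basic.

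The functions

$$\varphi(d)=\frac1p\sum_\lambda\mathbf 1[g_\lambda(d)\ne g_\lambda(d_0)],\qquad\psi(j)=\frac1p\sum_\lambda\mathbf 1[g_\lambda(j)\notin g_\lambda(J_i)]$$

are basic. Since $1-2\delta\ge1/2$, they satisfy

$$\tfrac12\mathbf 1[d\ne d_0]\le\varphi(d)\le\mathbf 1[d\ne d_0],\qquad\tfrac12\chi\le\psi\le\chi.$$

Write $R\succeq R'$, or $R'\preceq R$, when $R-R'\in\mathcal K$. To conclude that $F_i=F+G\in\mathcal K$, it suffices to prove

$$F\succeq\tfrac12\varphi\chi\tag{17}$$

$$G\succeq-\tfrac12\varphi\chi.\tag{18}$$

*Step 3: proof of (17).* We show that every column of $F-\frac12\varphi\chi$ is basic. If $\gamma(j)=d_0$, the column is $\chi(j)(1-\varphi/2)$. This is basic because $1-\varphi/2$ is the average of the nonnegative functions $1-\frac12\mathbf 1[g_\lambda(d)\ne g_\lambda(d_0)]$.

Suppose that $\gamma(j)=d_1\ne d_0$. Then $\chi(j)=1$. For $g=g_{\lambda\nu}$ we have

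$$\begin{aligned}&1+\mathbf 1[g(d)=g(d_1)]-\mathbf 1[g(d)=g(d_0)]-\mathbf 1[g(d_0)=g(d_1)]\\&\qquad\ge\mathbf 1[g_\lambda(d)\ne g_\lambda(d_0)]\;\mathbf 1[g_\nu(d_1)\ne g_\nu(d_0)].\end{aligned}$$

Indeed, both sides vanish if $g(d_0)=g(d_1)$, and otherwise the left side is at least $\mathbf 1[g(d)\ne g(d_0)]$. Both sides depend on $d$ only through $g(d)$. Averaging over $\lambda$ and $\nu$ shows that $F(\cdot,j)-\varphi(d_1)\varphi$ is basic. Since $\varphi(d_1)\ge1/2$, so is $F(\cdot,j)-\varphi/2$.

*Step 4: proof of (18).* If $J_i$ is nonempty, choose $r$ and a map $\rho:J\to J_i$ that fixes each element of $J_i$ and depends only on $\beta_r(j)$. This is possible because $|J_i|\le2$. For a function $S$ on $D\times J$, define

$$S^\circ(d,j)=S(d,j)-S(d_0,j)-S(d,\rho(j))+S(d_0,\rho(j)).$$

If $J_i$ is empty, take any $r$ and omit the last two terms. The map $S\mapsto S^\circ$ is linear, and $G^\circ=G$. Moreover, $\|S^\circ\|\le4\|S\|$, and $S^\circ$ vanishes in row $d_0$ and in the columns of $J_i$. We claim that $S^\circ\succeq-16\|S\|\varphi\chi$ for every simple $S$.

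First, let $S$ depend only on $(h(d),j)$, and put $\xi(d)=\mathbf 1[h(d)\ne h(d_0)]$. The function $S^\circ+4\|S\|\xi\chi$ is nonnegative and depends only on $(h(d),j)$, so it belongs to $\mathcal K$. Furthermore,

$$\xi\chi\preceq2\xi\psi\preceq4\varphi\psi\preceq4\varphi\chi,$$

because the successive differences $\xi(2\psi-\chi)$, $(4\varphi-2\xi)\psi$ and $4\varphi(\chi-\psi)$ are products of nonnegative factors, one of which is basic. This proves the claim in the first case.

Second, let $S$ depend only on $(d,h(j))$. Put $\bar h=(h,\beta_r)$ and $\zeta(j)=\mathbf 1[\bar h(j)\notin\bar h(J_i)]$. The function $S^\circ$ depends only on $(d,\bar h(j))$, and hence vanishes wherever $\zeta(j)=0$. It follows that $S^\circ\succeq-4\|S\|\mathbf 1[d\ne d_0]\zeta$. Since $\zeta$ and $\varphi$ are basic and $\zeta\le\chi$,

$$\mathbf 1[d\ne d_0]\,\zeta\preceq2\varphi\zeta\preceq2\varphi\chi.$$

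As $\varphi\chi\in\mathcal K$, the claim holds in this case too.

Adding the claim over the simple functions that make up $G$, whose norms total at most $1/32$, gives (18). □

### 3.4 Size

We can now state the main result of this section.

**Proposition 5.** *For all $C$ and $D$ with $|D|\ge3$, there is a system that is valid for both variants, implies CDA-DDL, and has at most*

$$n^2\,2^{O(\sqrt{\log|D|\,\log\log|D|})}=n^2|D|^{o(1)}$$

*variables, constraints and nonzero coefficients.*

*Proof.* Consider one pair of blocks in CDA-TREE. The prime $p$, the number of maps in $\mathcal H$ and the number of values of each map are all at most $\Delta^{O(L)}$. Thus (11)–(12) have size $k^2\Delta^{O(L)}$.

There are $(2m)^\ell$ tables at depth $\ell$, each with at most $1024k^2(\Delta/m)^\ell$ entries. An entry at depth less than $L$ gives rise to $m$ inequalities (13), each with at most $2\Delta+1$ nonzero coefficients. The tree therefore contributes $mk^2\Delta^{O(L)}$.

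For a fixed client $i$, the equations (16) involve only $v^i$, the arc variables between $i$ and $J$, the variables $u$, the tables at the leaf of $i$, and the entries of $a_h$ and $b_h$. These number $k\Delta^{O(L)}$ in all. By retaining a maximal linearly independent subset of the equations, constant terms included, we obtain an equivalent set of $k\Delta^{O(L)}$ equations. Each has $\Delta^{O(L)}$ nonzero coefficients. The clients of $I$ thus contribute $k^2\Delta^{O(L)}$.

Summing over all pairs of blocks and adding (3)–(4), the total size is $(|C|+k)^2\,m\,\Delta^{O(L)}$. Now take

$$L=\left\lceil\sqrt{\log|D|/\log\log|D|}\,\right\rceil,\qquad m=\left\lceil|D|^{1/L}\right\rceil.$$

Then $|D|\le k\le2^L|D|$, $\Delta=O(\log|D|)$ and $\log m=\Theta(\sqrt{\log|D|\log\log|D|})$. Hence (10) holds once $|D|$ exceeds an absolute constant, and the size is as stated. Propositions 3 and 4 give the other properties. For smaller $|D|$, CDA-DDL itself has size $O(n^2)$. □

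The node current system NODE-DL and the arc current system ARC of Bektaş et al. (2020) have size $O(n^2)$, so they can be added within the same bound. One almost quadratic formulation therefore dominates NODE-DL, ARC and CDA-DDL simultaneously.

## 4 Lower bounds

The construction used the fact that the slacks of a client are positive outside a few lines. This fails as soon as $D'$ in (7) may contain two depots, and we show that the factor $|D|$ is then unavoidable. The bounds count inequalities only, including bounds on variables. Any number of equations and additional variables is allowed.

### 4.1 A block argument

The following result starts from the factorization argument of Yannakakis (1991). It resembles a fooling set bound (see Fiorini et al. 2013), with blocks of full rank in place of single entries.

**Proposition 6.** *Let $D_0$, $I$ and $J$ be nonempty finite sets with $|I|\ge2$, and consider a system with $r$ inequalities. Suppose that for each $(d,i,j)\in D_0\times I\times J$ there are a solution $\sigma_{dij}$ and an affine function $\Phi_{dij}$, nonnegative on all solutions, such that*

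$$\Phi_{dij}(\sigma_{d'i'j'})=\mathbf 1[d=d',\,j=j']+\mathbf 1[d\ne d',\,i=i']-\mathbf 1[i=i',\,j=j'].\tag{19}$$

*Then $r\ge|D_0||I||J|/2$.*

*Proof.* By separating the cases $i\ne i'$ and $i=i'$, we can rewrite (19) as

$$\mathbf 1[i\ne i',\,d=d',\,j=j']+\mathbf 1[i=i',\,d\ne d',\,j\ne j'].\tag{20}$$

By Farkas' lemma, on the solution set each $\Phi_{dij}$ equals a nonnegative combination of the $r$ slacks plus a nonnegative constant. The constant is zero because $\Phi_{dij}(\sigma_{dij})=0$. Hence the matrix (20), with rows $(d,i,j)$ and columns $(d',i',j')$, is a sum of $r$ nonnegative matrices of rank at most one.

For each pair $(d,j)$, consider the block with rows $(d,i,j)$ and columns $(d,i',j)$, where $i,i'\in I$. Its entries are $\mathbf 1[i\ne i']$, so its rank is $|I|$. At least $|I|$ of the summands are therefore nonzero on this block.

Suppose that one summand is nonzero on three distinct blocks $(d_a,j_a)$, $a=1,2,3$. In block $a$, choose a positive entry of the summand, in row $(d_a,i_a,j_a)$ and column $(d_a,i'_a,j_a)$. By (20), $i_a\ne i_a'$. Since the summand has rank one, it is also positive where the row chosen for block $a$ meets the column chosen for block $b$. For $a\ne b$, expression (20) then forces $i_a=i'_b$. This gives $i_1=i_2'=i_3=i_1'$, a contradiction.

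Each summand is thus nonzero on at most two of the $|D_0||J|$ blocks, and so $2r\ge|D_0||I||J|$. □

### 4.2 Systems with client-depot assignment variables

**Proposition 7.** *Let $|D|\ge3$, $|C|\ge|D|+2$ and $t=\lfloor(|C|-|D|+2)/2\rfloor$. Consider a system that contains the variables $v$ and is valid for the F-MDRP.*

*(a) If it implies (5) or (6), then it has at least $t^2$ inequalities.*

*(b) If it implies (7) for all $D'$ with $|D'|=2$, then it has at least $(|D|-2)t^2/2$ inequalities.*

*Proof.* Choose two depots $o_I$ and $o_J$, and let $D_0$ consist of the others. Reserve one client $q_d$ for each $d\in D_0$. Split the remaining clients into sets $I$ and $J$ of at least $t\ge2$ elements each.

Let $\sigma_{dij}$ be an extension of the following feasible solution. Depot $d$ visits $i$, $j$ and $q_d$, in this order. Depot $o_I$ visits $I\setminus\{i\}$, and depot $o_J$ visits $J\setminus\{j\}$. Every other depot visits its reserved client.

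For (b), let $\Phi_{dij}$ be the slack of (7) for the arc $(i,j)$ and $D'=\{d,o_I\}$. At $\sigma_{d'i'j'}$ we have

$$v_d^j+v_{o_I}^j=\mathbf 1[d=d',\,j=j'],\qquad1-v_d^i-v_{o_I}^i=\mathbf 1[d\ne d',\,i=i'],$$

and $x_{ij}=\mathbf 1[i=i',\,j=j']$. Thus (19) holds, and Proposition 6 applies.

For (a), fix $d\in D_0$. For $i\in I$ and $j\in J$, take the slack of (5) or (6) for depot $o_I$. Since $x_{ji}=0$ in all these solutions, its value at $\sigma_{di'j'}$ is $\mathbf 1[i=i',\,j\ne j']$. This matrix is block diagonal and has rank $|I||J|\ge t^2$. Each of its rows contains a zero. As in Proposition 6, it is therefore a sum of matrices of rank at most one, with one summand per inequality of the system. □

### 4.3 Systems with arbitrary variables

Proposition 7 also covers systems in which $v$ can be defined by linear equations, as in the arc-depot assignment formulations. We now drop the variables $v$ altogether and compare only objective values.

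**Proposition 8.** *Let $|D|\ge7$, $|C|\ge2|D|$ and $t=\lfloor(|D|-1)/3\rfloor$. Consider a system that is valid for the F-MDRP. Suppose that, for all nonnegative arc costs, its minimum cost is at least that of the linear programming relaxation of (1)–(2) and GCDA. Then the system has at least $t^3/2$ inequalities.*

*Proof.* Choose a set $D_0$ of $t$ depots and disjoint sets $I$ and $J$ of $t$ clients each. Reserve a distinct depot $o_a\notin D_0$ for each $a\in I\cup J$, and two further clients $q_d$ and $q_d'$ for each $d\in D_0$. There remain $|D|-3t\ge1$ depots and $|C|-4t\ge|D|-3t$ clients. Cover these by fixed routes that use all the remaining depots.

Let $\sigma_{dij}$ extend the feasible solution that contains these fixed routes and the routes

$$d\to i\to j\to d,\qquad o_i\to q_d\to o_i,\qquad o_j\to q'_d\to o_j.$$

In this solution, every other depot of $D_0$ visits its two reserved clients, and every other depot $o_a$ visits $a$.

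For $(d,i,j)\in D_0\times I\times J$, put $D'=\{d,o_i\}$. Constraints (2)–(4) give

$$x(D',i)\le\sum_{b\in D'}v_b^i,\qquad\sum_{b\in D'}v_b^j\le1-x(j,D\setminus D')=x(j,C\cup D').$$

Combining these with (7) and (2) yields

$$x(V\setminus D',i)+x(i,V\setminus\{j\})+x(j,C\cup D')\ge1.\tag{21}$$

The left side of (21) is an objective function with nonnegative costs. By hypothesis, the given system therefore implies (21). At $\sigma_{d'i'j'}$, the three terms on the left are $\mathbf 1[d\ne d',\,i=i']$, $1-\mathbf 1[i=i',\,j=j']$ and $\mathbf 1[d=d',\,j=j']$. The slack of (21) thus satisfies (19), and Proposition 6 applies. □

### 4.4 Summary

Table 1 collects the bounds for systems that contain the variables $v$.

**Table 1:** Numbers of inequalities for $3\le|D|\le|C|/2$, in either variant.

| Constraints | As written | Smallest valid system implying them |
|---|---|---|
| (5) or (6) | $\Theta(\lvert D\rvert\lvert C\rvert^2)$ | between $\Omega(\lvert C\rvert^2)$ and $\lvert C\rvert^2\lvert D\rvert^{o(1)}$ |
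| (7) for pairs of depots | $\Theta(\lvert D\rvert^2\lvert C\rvert^2)$ | $\Theta(\lvert D\rvert\lvert C\rvert^2)$ |
| (7) for all subsets | $\Theta(2^{\lvert D\rvert}\lvert C\rvert^2)$ | $\Theta(\lvert D\rvert\lvert C\rvert^2)$ |

Bektaş et al. (2020, Proposition 4) show that their arc-depot assignment system 3I$^+$ implies GCDA, when combined with the degree constraints, the variable bounds and linear equations defining $v$. That system has $O(|D||C|^2)$ inequalities. In the range of Table 1, its size is therefore optimal for this purpose, up to a constant factor. If also $|D|=\Theta(|C|)$, Proposition 8 shows that no valid system with $o(n^3)$ inequalities attains its linear programming bound for all nonnegative costs.

## 5 Extensions to a more general case

Apart from (3)–(4), the proof of Proposition 4 uses only two properties of a feasible solution. The values $w_{ij}$ are binary, and each client is adjacent to at most two clients, which share its depot. These properties remain true when a depot has several vehicles, and when routes are restricted by capacities. Proposition 5 therefore holds in these cases as well.

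The lower bounds extend to every variant in which the solutions constructed in Section 4 remain feasible. This includes the uncapacitated problem in which a depot may use one or more vehicles.

## 6 Concluding remarks

The lifted client-depot assignment constraints can be enforced at almost the size of a current formulation. For $3\le|D|\le|C|/2$, the extension to pairs of depots already makes the full factor $|D|$ necessary, and larger subsets increase the size by no more than a constant factor.

The upper bound is asymptotic. Its constants are large, its expanders are obtained by a probabilistic argument, and it gives no saving on instances of practical size. We have also shown only that CDA-TREE is at least as strong as CDA-DDL, and not that the two have the same projection. It remains open whether the factor $|D|^{o(1)}$ in Proposition 5 can be made polylogarithmic, and whether the bound of Proposition 8 can be raised to $\Omega(|D||C|^2)$ when there are few depots.

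## References

Aguayo, M. M., Avilés, F. N., Sarin, S. C. & Sherali, H. D. (2022), 'A two-index formulation for the fixed-destination multi-depot asymmetric travelling salesman problem and some extensions', *Informatica* **33**(4), 671–692.

Bektaş, T., Gouveia, L. & Santos, D. (2017), 'New path elimination constraints for multi-depot routing problems', *Networks* **70**(3), 246–261.

Bektaş, T., Gouveia, L. & Santos, D. (2020), 'Compact formulations for multi-depot routing problems: theoretical and computational comparisons', *Computers & Operations Research* **124**, 105084.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. & Strauss, M. J. (2008), Combining geometry and combinatorics: a unified approach to sparse signal recovery, *in* '46th Annual Allerton Conference on Communication, Control, and Computing', pp. 798–805.

Buhrman, H., Miltersen, P. B., Radhakrishnan, J. & Venkatesh, S. (2002), 'Are bitvectors optimal?', *SIAM Journal on Computing* **31**(6), 1723–1744.

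Burger, M., Su, Z. & De Schutter, B. (2018), 'A node current-based 2-index formulation for the fixed-destination multi-depot travelling salesman problem', *European Journal of Operational Research* **265**(2), 463–477.

Cormode, G. & Muthukrishnan, S. (2005), 'An improved data stream summary: the count-min sketch and its applications', *Journal of Algorithms* **55**(1), 58–75.

Erdoğan, G., Laporte, G. & Rodríguez-Chía, A. M. (2016), 'Exact and heuristic algorithms for the Hamiltonian p-median problem', *European Journal of Operational Research* **253**(2), 280–289.

Fiorini, S., Kaibel, V., Pashkovich, K. & Theis, D. O. (2013), 'Combinatorial bounds on nonnegative rank and extended formulations', *Discrete Mathematics* **313**(1), 67–83.

Goemans, M. X. (2015), 'Smallest compact formulation for the permutahedron', *Mathematical Programming* **153**(1), 5–11.

Gouveia, L. & Pires, J. M. (1999), 'The asymmetric travelling salesman problem and a reformulation of the Miller-Tucker-Zemlin constraints', *European Journal of Operational Research* **112**(1), 134–146.

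Kaibel, V., Pashkovich, K. & Theis, D. O. (2012), 'Symmetry matters for sizes of extended formulations', *SIAM Journal on Discrete Mathematics* **26**(3), 1361–1382.

Kautz, W. H. & Singleton, R. C. (1964), 'Nonrandom binary superimposed codes', *IEEE Transactions on Information Theory* **10**(4), 363–377.

Laporte, G., Nobert, Y. & Pelletier, P. (1983), 'Hamiltonian location problems', *European Journal of Operational Research* **12**(1), 82–89.

Pelleriti, N. & Pokutta, S. (2026), 'A near-cubic lower bound on the extension complexity of the spanning tree polytope', arXiv:2612.14834.

Yannakakis, M. (1991), 'Expressing combinatorial optimization problems by linear programs', *Journal of Computer and System Sciences* **43**(3), 441–466.
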